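# Hexagonal Structure of Optimal Observational Networks in Interior Components of the Optimal Region

Claude

*Autonomous unpublished manuscript*

## Preface

The stations of a monitoring network often have to be kept a minimum distance apart. The usual approach replaces this rule by a bound on the density of stations, solves the resulting convex problem, and covers the optimal region with a grid. This paper shows that, in the plane, the exact optimum forms such a grid by itself.

We consider smooth regression models with uncorrelated errors, a smooth convex criterion, and a nondegenerate continuous optimum. Take a component of the optimal region which does not touch the border of the study area and is bounded by regular level curves with almost everywhere nonzero curvature. On each compact subset of it, every optimal network of $N$ stations is within $o(1/N)$ of one complete hexagonal grid. If the component is convex with positive curvature, the network coincides there with the grid **exactly** for all large $N$. No claim is made about the arrangement of stations at the rim of a component, or in components touching the border.

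## 1. Introduction

Let $N$ stations be placed in an area $X\subset R^2$. A station at $x$ observes $\vartheta^Tf(x)+\varepsilon$, where $\vartheta\in R^m$ is unknown and the errors are uncorrelated with equal variances. We call a network *optimal* if it solves

$$\min\ \Phi\Big[N^{-1}\sum_{i=1}^N f(x_i)f^T(x_i)\Big],\qquad x_i\in X,\quad |x_i-x_j|\ge 1/L\quad(i\ne j).\tag{1}$$

Throughout, $\alpha=\sqrt3/2$ and $L^2=\alpha\psi N$, with $\psi$ fixed. A hexagonal grid of spacing $1/L$ then has $\psi N$ nodes per unit area. The continuous counterpart of (1) is

$$\min\ \Phi[M(\xi)],\qquad M(\xi)=\int_X ff^T\,d\xi,\quad \xi(X)=1,\quad \xi(dx)\le\psi\,dx.\tag{2}$$

Wynn (1982) and Fedorov (1986) showed that a solution of (2) fills a sublevel set $X^*$ of a sensitivity function. Fedorov proposed an exchange algorithm for finding this set.

**Example 1.** For $D$-optimal quadratic regression on a disc, with $\psi$ large, $X^*$ consists of a central disc and a strip along the border. The first component is interior and convex.

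**Example 2.** Estimation of the width of a Gaussian plume leads, after linearization, to $f(x)=|x|^2e^{-|x|^2}$. For a large area and large $\psi$, the set $X^*$ is an interior ring.

Problem (2) has become a standard device against the clustering of sensors (Fedorov and Hackl, 1997; Uciński, 2005). It does not say where the individual stations stand. Benková, Harman and Müller (2016) treat constraints such as those in (1) numerically.

The closest geometric problem is that of packing discs with least second moment. Graham and Sloane (1990) conjectured hexagonal solutions, Chow (1995) studied subsets of the lattice, and Ayala Hoffmann and Vilaxa (2026) solved the cases of five and six discs. Exact crystallization is known for certain attractive pair interactions (Heitmann and Radin, 1980; Del Nin and De Luca, 2023). Asymptotic results for other energies are due to Theil (2006) and Bourne and Cristoferi (2021). In (1) there is no short-range attraction, the criterion is nonlinear, and the shape of $X^*$ depends on the model.

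The main objective of this paper is to determine the exact solutions of (1) inside the interior components of $X^*$. Comparing criterion values is not enough for this. A missing station costs order $1/N$, and the unknown arrangement at the rim contributes the same order.

Section 2 relates (1) to (2), and Section 3 deals with the rigidity of nearly hexagonal packings. Section 4 proves the $o(1/N)$ statement of the Preface (Theorem 2). Section 5 proves exact coincidence in convex components with positive curvature (Theorem 3).

## 2. Optimal Networks and Designs with Bounded Density

The following assumptions are used throughout:

a) $X$ is compact, $\partial X$ has zero area, and $\psi|X|>1$;

b) $f$ is twice continuously differentiable near $X$;

c) $\Phi$ is convex and lower semicontinuous on the nonnegative definite matrices, and is finite and twice continuously differentiable on the positive definite ones;

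d) problem (2) has a solution $\xi^*$ with $M^*=M(\xi^*)$ positive definite.

Put $\gamma=f^T\dot\Phi(M^*)f$. By the separation theorem (Wynn, 1982; Fedorov, 1986), there is a level $\gamma^*$ such that $\xi^*$ has density $\psi$ where $\gamma<\gamma^*$ and density zero where $\gamma>\gamma^*$. We also assume:

e) the set $\{x\in X:\gamma=\gamma^*\}$ has zero area.

Write $P=\gamma^*-\gamma$ and $X^*=\{x\in X:P>0\}$. An *island* is a connected component $\Omega$ of $X^*$ such that $\bar\Omega\subset\operatorname{int}X$ and $\nabla P\neq0$ on $\partial\Omega$.

We usually magnify lengths by $L$. A *packing* is a set of points, called stations, with mutual distances at least 1. A *lattice* is any rotated and translated copy of the hexagonal lattice of spacing 1. The letter $a$ denotes one of its six unit vectors. Positive constants $c,C$ do not depend on $N$, and subscripts indicate dependence on further parameters.

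For a station $y$ of a packing $Y$, let $V_y$ be its Voronoi cell intersected with the disc $B(y,1)$. Put $\delta(y)=|V_y|-\alpha$. The next lemma is a stable form of a classical inequality (Fejes Tóth, 1953).

**Lemma 1.** *Always $\delta(y)\ge0$. If $\delta(y)$ is below a small absolute constant, exactly six other stations lie within distance $3/2$ of $y$. They are within $C\delta(y)$ of the vertices of a regular unit hexagon centered at $y$.*

**Proof.** The bisectors cut caps of half-angles $\beta_j\le\pi/6$ from $B(y,1/\sqrt3)$. The caps do not overlap, because an open disc of this radius cannot contain three stations. Put $\theta=2\pi-2\sum\beta_j$. By strict concavity of the sine,

$$|V_y|\ge\tfrac16\Big(\theta+\sum\sin2\beta_j\Big)\ge\alpha+c\theta+c\sum\beta_j(\pi/6-\beta_j).$$

The number of caps is bounded. So for small $\delta$, six of the $\beta_j$ equal $\pi/6-O(\delta)$. The corresponding stations are at distance $1+O(\delta)$ from $y$. Their angular gaps are at least $\pi/3-O(\delta)$, and hence equal $\pi/3+O(\delta)$. They leave no room for another station within distance $3/2$. ∎

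We call such a station *regular*, and the six stations its *neighbors*. The *defect measure* $\mu$ of $Y$ has mass $\delta(y)$ at each station, plus Lebesgue measure outside $\bigcup V_y$.

By Lemma 1, the first moment of $V_y$ about $y$ is $O(\delta(y))$. Its second moment is a fixed multiple of the identity plus $O(\delta(y))$. For irregular stations these statements are trivial. Hence, for compactly supported $g\in C^2$,

$$\Big|\int g\,dx-\alpha\sum_Yg-\int g\,d\mu\Big|\le C\int(|\nabla g|+|D^2g|)\,d\mu+C\int\operatorname*{osc}_{B(x,2)}D^2g\,dx.\tag{3}$$

To see this, expand $g$ to second order in each cell and compare the resulting sum of Laplacians with $\int\Delta g=0$.

For the next lemma, let $X^*$ be a finite union of islands. Put

$$p(y)=LP(y/L),\qquad F(Y)=\sum_Yp,\qquad F_0=\alpha^{-1}\int p_+\,dx,\tag{4}$$

where $p_\pm$ are the positive and negative parts of $p$ on $LX$.

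**Lemma 2.** *Every packing in $LX$ satisfies*

$$F_0-F(Y)\ge c\int p_+\,d\mu+\sum_Yp_--CL.\tag{5}$$

*Every lattice contains a set $Z$ of $L^2|X^*|/\alpha$ points, within bounded distance of $LX^*$, such that $F_0-F(Z)\le CL$ and*

$$N^{-1}\sum_Zff^T(z/L)=\psi\int_{X^*}ff^T\,dx+O(1/L).$$

**Proof.** We have $|\nabla p|\le C$ and $|D^2p|\le C/L$. If $p(y)>0$, then

$$\int_{V_y}p_+\ge(\alpha+\delta(y))p(y)-C\delta(y)-C/L.$$

Only $O(L)$ stations have $0<p\le2C$. For the others, $C\delta\le p\delta/2$. Summation gives (5).

For $Z$, take the lattice points in $LX^*$. Correct their number by adding or deleting $O(L)$ points within bounded distance of the boundary. In $F_0-F(Z)$, each of the $O(L)$ boundary cells contributes $O(1)$, and each other cell contributes $O(1/L)$. The last assertion is the error bound for a Riemann sum. ∎

**Theorem 1.** *Under (a)–(e), the empirical measures of optimal networks converge weakly to $\xi^*$. If $X^*$ is a finite union of islands, the optimal values of (1) and (2) differ by $O(1/N)$.*

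**Proof.** Convexity gives

$$\Phi[M(\xi)]-\Phi(M^*)\ge\int P\,d(\xi^*-\xi)\tag{6}$$

for every probability measure $\xi$ on $X$. By (e), $\xi^*$ is therefore the only solution of (2).

By Lemma 1, every weak limit of networks has density at most $\psi$. A grid on $X^*$, corrected by $o(N)$ nodes, has criterion value tending to $\Phi(M^*)$. Lower semicontinuity now proves the first assertion.

For a network, the right side of (6) is $(F_0-F)/(NL)$. So the second assertion follows from Lemma 2 and Taylor's formula. ∎

## 3. Rigidity of Nearly Hexagonal Packings

Let $u$ be a vector function on the lattice points of a convex set. Call it *$Q$-monotone*, where $Q\ge0$, if

$$a\cdot[u(z+ka)-u(z)]\ge-Q$$

for all $a$ and all integers $k\ge0$ for which both terms are defined.

**Lemma 3.** *If $u$ is $Q$-monotone on the closed disc of radius $r$ about $z$, then $|u(z)|\le Cr^{-2}\sum|u|+CQ$, the sum being over that disc.*

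**Proof.** Write $a=a'+a''$, where $a',a''$ are the unit vectors adjacent to $a$. Then

$$a\cdot u(z)\le a'\cdot u(z+ka+la')+a''\cdot u(z+ka+la'')+3Q.$$

Average over $0\le k,l\le r/2$, and use all six vectors $a$. ∎

We shall use the Korn–Poincaré inequality in $L^1$ (see Ambrosio, Coscia and Dal Maso, 1997). On a bounded connected Lipschitz domain,

$$\min_w\|u-w\|_1\le C\|\nabla u+\nabla u^T\|_1,$$

where $w$ ranges over the infinitesimal rigid motions. For a lattice function put $d_a(z)=u(z+a)-u(z)$. Apply the inequality to the piecewise linear interpolant, on a domain of fixed shape and size $R$. This gives

$$\min_w\sum|u-w|\le CR\sum|a\cdot d_a|,\tag{7}$$

where the right side includes the edges of all triangles meeting the domain.

Two sets are *$\epsilon$-close on $K$* if each point of either set that lies in $K$ is within $\epsilon$ of the other set.

**Lemma 4.** *There are $E_0>0$ and $R_0$ with the following property. If $R\ge R_0$ and $E=\mu(B(x,10R))\le E_0$, then $Y$ is $CE/R$-close to a lattice on $B(x,R)$.*

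**Proof.** There is a station within distance 2 of $x$, and all stations in the large disc are regular. Their graph of neighbors is locally that of a lattice. A lattice hexagon of radius $5R$ is simply connected. Hence there is a map $z\mapsto y(z)$ on it which sends the center to that station and preserves neighbors with their cyclic order.

When $z$ moves to a neighbor $z'$, the vector $y(z+a)-y(z)$ changes by at most $C[\delta(y(z))+\delta(y(z'))]$. A shortest lattice path visits distinct stations as long as the accumulated change is small. By induction along the path, this change is at most $CE$.

Align the lattice with the neighbors of one of the stations, and write $y(z)=z+u(z)$. Then $|d_a|\le CE$. The piecewise linear extension of $y$ is thus a small Lipschitz perturbation of a translation. It is injective and covers $B(x,4R)$, so every station there is some $y(z)$. Consequently

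$$\sum|\nabla d_a|\le CE,\qquad 0\le a\cdot d_a+\tfrac12|d_a|^2\le C\delta(y(z)),\tag{8}$$

where $\nabla$ denotes lattice differences.

By the Poincaré inequality and averaging, some $z_0$ satisfies $\delta(y(z_0))\le CE/R^2$ and $\sum_z|d_a(z)-d_a(z_0)|\le CRE$ for all $a$. Align the lattice at $z_0$. Then $\sum|d_a|\le CRE$.

On a lattice line, the maximum of $|d_a|$ is at most its mean plus its variation. The sum of these maxima over a family of parallel lines is therefore at most $CE$. Using two transversal families, we obtain

$$\sum_{\text{one line}}|d_a|\le CE,\qquad\sum|d_a|^2\le CE^2.\tag{9}$$

By (7)–(9), there is $w$ with $\sum|u-w|\le CRE$. The Poincaré inequality also gives $\sum|u-\bar u|\le CR^2E$, where $\bar u$ is the mean. So the rotation angle of $w$ is $O(E/R)$.

Let $S_k$ be the maximum of $|u-w|$ on the concentric hexagon of radius $(4-2^{1-k})R$. By (8) and (9), $u-w$ is $Q$-monotone there with $Q=CE(S_k+E/R)$. Lemma 3 yields

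$$S_k\le C4^kE/R+CE\,S_{k+1}.$$

If $CE_0\le1/8$, iteration gives $S_0\le CE/R$. Finally, $z\mapsto z+w(z)$ differs from a rigid motion by $O(E^2/R)$. ∎

**Note 1.** Suppose two lattices are $\epsilon$-close on a disc of large radius $R$, with $\epsilon$ small. Pairing nearest points preserves neighbors, so it is given by a rigid motion. For $k\ge1$, this motion moves points within $kR$ of the disc by at most $Ck\epsilon$. Lemma 4 can therefore be continued along chains of overlapping discs.

## 4. Islands of General Shape

**Theorem 2.** *Let (a)–(e) hold, and let $\Omega$ be an island whose boundary has nonzero curvature almost everywhere. For any sequence of optimal networks there are hexagonal grids $\Lambda_N$ of spacing $1/L$ such that, on every compact $K\subset\Omega$, the network is $o(1/N)$-close to $\Lambda_N$.*

The curvature condition holds for every island when $f$ is analytic. The island may be nonconvex and may have holes.

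The idea is to cut small pieces from the rim of the optimal network and insert them into a perfect lattice. This keeps whatever advantage the rim has and removes all interior defects.

**Proof.**

*Step a. Reduction to one island.* Choose a compact neighborhood $\Omega'\subset\operatorname{int}X$ of $\bar\Omega$ with $P<0$ on $\Omega'\setminus\bar\Omega$.

All stations in $\Omega'$ are within $o(1)$ of $\Omega$. Indeed, for fixed $\epsilon>0$, Theorem 1 shows that there is free space where $-\epsilon/2<P<0$. Moving a station there from $\{P\le-\epsilon\}$ would reduce $\Phi$.

Let $n$ be the number of stations in $\Omega'$. Freeze all other stations, and solve the continuous problem on $\Omega'$ with mass $n/N$ and density at most $\psi$. Denote the resulting total information matrix by $\tilde M$. By uniqueness of $\xi^*$, these solutions converge to $\xi^*|_\Omega$, and $\tilde M\to M^*$.

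By the separation theorem, these solutions fill sets $\Omega_N=\{P_N>0\}$, where $P_N$ is a constant minus $f^T\dot\Phi(\tilde M)f$. The constants converge to $\gamma^*$ because the masses converge. Hence $P_N\to P$ in $C^2(\Omega')$. In this section we use (4) with $P_N$ on $\Omega'$. Lemma 2 applies with uniform constants.

Let $Y$ be the magnified set of stations in $\Omega'$. For a competing $n$-point packing $Z$, with total information matrix $M_Z$,

$$\Phi(M_Z)-\Phi(\tilde M)=\frac{F_0-F(Z)}{NL}+J(M_Z).$$

Here $J\ge0$ is $\Phi$ minus its tangent plane at $\tilde M$. Comparison with the lattice set of Lemma 2 gives $J(M_Y)\le C/N$ and

$$\int p_+\,d\mu+\sum_Yp_-\le CL.\tag{10}$$

Since $J$ is nonnegative and has a Lipschitz gradient near $M^*$, we also get $|\dot J(M_Y)|\le C/L$. Optimality of $Y$ therefore implies, for $\eta\le1$ and any $n$-point packing $Z$ within $o(L)$ of $L\Omega$,

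$$N|M_Z-M_Y|\le\eta L\quad\Longrightarrow\quad F(Z)\le F(Y)+C\eta L.\tag{11}$$

*Step b. Choice of a depth and an orientation.* Fix a large $b$ and put $\epsilon=b^{-3}$. We then choose $\kappa$ small, $\sigma$ small and $R$ large, in this order. The number $R$ is a power of 8, and $r=R^{1/3}$.

Let $s$ be the signed distance to $L\partial\Omega_N$, positive inside. It is comparable to $p$. On sets of bounded diameter meeting the boundary, the boundary is straight and $p$ is affine, up to errors $o(1)$.

Among sufficiently many disjoint ranges $[r/4,R^2]$, (10) provides one for which

$$\int_{r/4\le s\le R^2}s\,d\mu\le\sigma L,\qquad\text{and hence}\qquad\mu\{s\ge R/4\}\le5\sigma L/R.\tag{12}$$

Thus $R$ can be taken from a finite set of large numbers which does not depend on $N$.

On the cell of a regular station put $\phi=e^{6i\theta}$, where $\theta$ is the direction of one of its neighbors. Put $\phi=0$ elsewhere. By Lemma 1 and (12), the total variation of $\phi$ on the connected domain $\{s>R/2\}$ is at most $C\sigma L/R$. So is the area of its zero set there. The Poincaré and trace inequalities for functions of bounded variation give a constant $\bar\phi$, $|\bar\phi|=1$, with

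$$\int_{|s-R|<1}|\phi-\bar\phi|\,dx\le C\sigma L/R.\tag{13}$$

Fix a lattice $\Lambda$ with orientation $\bar\phi$.

*Step c. Choice of the pieces.* For a boundary point $x$ with unit tangent $\tau$ and outer normal $\nu$, consider the flat triangle

$$T_x=\{x+\lambda\tau-\beta\nu:\ -b\le\beta\le R-\kappa|\lambda|\}.$$

For $t=r,2r,\dots,R$, take the parts of its two slanted sides where $t\le\beta\le2t$. Let $E_t$ be the defect measure of their $t/2$-neighborhood. Call $x$ *usable* if:

1. $\sum_tE_t\le\sqrt\sigma$;
2. the mean of $|\phi-\bar\phi|$ on the disc of radius $1/2$ about the apex is at most $\sqrt\sigma/R$;
3. $|a\cdot\nu|\ge3\kappa$ for all unit vectors $a$ of $\Lambda$, and every translate of $\Lambda$ can be moved onto $\Lambda$ by a vector $w$ with $|w|\le1/\kappa$ and $|w\cdot\nu|\le\epsilon$.

A given point contributes to $E_t$ only for a set of $x$ of length at most $C_\kappa t$. By (12) and (13), conditions 1 and 2 fail on a fraction at most $C_\kappa\sqrt\sigma$ of the boundary.

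For almost every direction $\nu$, the projection of $\Lambda$ on $\nu$ is dense. Condition 3 then holds in a neighborhood of that direction when $\kappa$ is small. By the curvature assumption, the distribution of the normal along $\partial\Omega$ is absolutely continuous. Hence the parameters can be chosen so that all but a fraction $\epsilon$ of the boundary is usable, whatever $\bar\phi$ is.

Place points along each boundary curve at spacing $(2+\epsilon)R/\kappa$, and keep the usable ones. For a suitable starting point, we obtain $O(L/R)$ well separated triangles $T_j$ covering all but $C\epsilon L$ of the boundary.

*Step d. Insertion of the pieces.* Fix $T_j$. Apply Lemma 4 along its slanted sides, using discs of radius $t/20$ where $t\le\beta\le2t$. Let $\Lambda_j$ be the lattice obtained at the apex. By Note 1, within distance 10 of these sides and at depth $\beta\ge r$, the packing is $e(\beta)$-close to $\Lambda_j$, where

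$$e(\beta)=C_\kappa\sum_t\frac{E_t}{t}\min\{1,(4-\beta/t)_+\}.$$

This function is nonincreasing, is constant for $\beta\le3r$, and satisfies

$$e(0)+\int_0^\infty(e+\beta|e'|)\,d\beta\le C_\kappa\sqrt\sigma.\tag{14}$$

The $j$-th piece consists of the stations in $T_j$. Near the slanted sides, for $\beta\ge r$, membership is decided by the corresponding point of $\Lambda_j$. Lift the piece by

$$y\mapsto y+\kappa^{-1}e(\beta(y))\nu.$$

This map does not decrease distances.

The lifted piece also fits into $\Lambda_j\setminus T_j$ along these parts of the sides. Indeed, an edge from $z\notin T_j$ to $z+a\in T_j$ has $a\cdot\nu>-\kappa$. By conditions 2 and 3, this forces $a\cdot\nu\ge2\kappa$. The lifted station is therefore at distance at least $1-e+2e\ge1$ from $z$.

Now move $\Lambda_j$ onto $\Lambda$, together with $T_j$ and the lifted piece. Use a rotation of angle $O(\sqrt\sigma/R)$ about the apex, followed by the translation in condition 3. The triangles remain separated, and $p$ changes by at most $C\epsilon$ at every station moved.

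Let $Z$ consist of the moved pieces and the points of $\Lambda\cap L\Omega_N$ outside the moved triangles. Delete the stations within distance 3 of a slanted side where $\beta\le2r$. Then $Z$ is a packing.

*Step e. Comparison.* On $\{p\ge b\}$, the defect measure $\mu_Z$ has two parts. The first lies in the pieces at depth $\beta\le2r$, away from their sides. It is a rigidly moved part of $\mu|_{\{s\le R\}}$.

The integral of $p$ with respect to the second part is at most

$$C_\kappa\frac LR\big(r^2+R\sqrt\sigma\big)+C\sigma L\le\epsilon L.\tag{15}$$

Here $r^2$ accounts for the deletions. Along the remaining sides, the defect per station is at most $C_\kappa e$. Inside a piece, the defect is locally bounded by a constant times the old defect, plus $C_\kappa|e'|$. These contributions are estimated by (12) and (14).

In particular, both $\mu$ and $\mu_Z$ give mass at most $CL/b$ to $\{p\ge b\}$.

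Take a smooth increasing cutoff $\zeta$, equal to 0 below 1 and to 1 above 2. Apply (3) to both packings with $g=\zeta(p/b)p$. Its right side is at most $CL/b+o(L)$. With (15), we get

$$\alpha\Big(\sum_Zg-\sum_Yg\Big)\ge\int_{s>R}p\,d\mu-CL/b.$$

The remaining function $p-g$ is supported in $\{p\le2b\}$. By (10), at most $CL/b$ stations of $Y$ have $s<-b$, and omitting them increases $F$. Apart from these and $Cb\epsilon L$ others, the construction pairs the stations of $Y$ and $Z$ in this layer. Paired stations are a bounded distance apart, and their values of $p$ differ by at most $C\epsilon$. Since $b^2\epsilon=1/b$,

$$F(Z)-F(Y)\ge\alpha^{-1}\int_{s>R}p\,d\mu-CL/b.\tag{16}$$

Apply the same splitting to the functions $1$ and $ff^T(y/L)$. It shows that their sums over $Z$ and $Y$ differ by at most $CL/b$.

It remains to restore the number of stations. For a large fixed $A$, (10) shows that the band $A\le p\le2A$ contains at least $L$ stations of $Y$. It also shows that the band $-2A\le p\le-A$ has room for $L$ more. By the pairing, the same holds for $Z$ with $L/2$ in place of $L$, when $b$ is large. Thus we can make $|Z|=n$ at a cost $O(1)$ per station, preserving these estimates.

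Now (11) and (16) give $\int_{s>R}p\,d\mu\le CL/b$. Since $b$ is arbitrary, $\mu(LK)\to0$ for every compact $K\subset\Omega$. Apply Lemma 4 on discs of radius proportional to $L$, and connect them to one fixed disc by Note 1. The packing is then $o(1/L)$-close to a single lattice on $LK$. In the original units the error is $o(L^{-2})=o(1/N)$. ∎

## 5. Exact Grids in Convex Islands

**Theorem 3.** *Let (a)–(e) hold, and let $\Omega$ be a convex island whose boundary has positive curvature. For every compact $K\subset\Omega$ there is $N_0$ with the following property. For $N\ge N_0$, the stations of any optimal network in $K$ are exactly the nodes in $K$ of a hexagonal grid of spacing $1/L$.*

We shall move the inner stations toward their lattice positions and push the outer ones aside. The pushes are gradients of convex functions, so they require no knowledge of the rim.

**Proof.** Take any sequence of optimal networks, and let $Y$ be as in Section 4. In this proof, functions on $\Omega$ are evaluated at $z/L$ when applied to a magnified point $z$.

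*Step a. The optimality condition.* Call a field $v$ on $Y$ *admissible* if

$$(y'-y)\cdot[v(y')-v(y)]\ge0\quad\text{whenever }|y'-y|=1.\tag{17}$$

A sufficiently short move along $v$ preserves all constraints. Hence

$$\sum_Y\nabla\hat P\cdot v\le0,\tag{18}$$

where $\hat P=\gamma^*-f^T\dot\Phi(M_Y)f$ tends to $P$ in $C^1$. Gradients of convex functions are admissible.

Write $\Omega_t=\{x\in\Omega:P>t\}$ and, near $\partial\Omega$, $\nu=-\nabla P/|\nabla P|$. Fix $t_0>0$ so small that:

- the sets $\Omega_t$, $0\le t\le4t_0$, are convex;
- if $0<P(x)\le2t_0$ and $a$ is within $80^\circ$ of $\nu(x)$, the ray from $x$ in direction $-a$ meets $\Omega_{4t_0}$.

We shall choose constants $t_0\gg\eta\gg H\gg h>0$, in this order, with $K\subset\Omega_\eta$.

By Theorem 2, the stations in a neighborhood of $L\bar\Omega_{h/2}$ are $z+u(z)$, with $z$ in a lattice and $u=o(1/L)$. Let $\mathcal K$ be the set of lattice points in $L\Omega_{t_0}$. Move the lattice, together with $\mathcal K$, so as to minimize $\sum_{\mathcal K}|u|^2$. We still have $u=o(1/L)$, and $u$ is now orthogonal on $\mathcal K$ to the infinitesimal rigid motions. The orthogonal projection onto these motions is uniformly bounded in $\ell^1$. So (7) gives

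$$I:=L^{-2}\sum_{\mathcal K}|u|\le\frac CL\sum_{P>t_0/2}|a\cdot d_a|.\tag{19}$$

Six tangents of $\Omega$ are parallel to lattice lines. Let $n_k$ be their outer normals, $\ell_k$ the distances to them, and $\rho=\min_k\ell_k$. For $H\le s\le2H$ and $h\le t\le2h$, let $D=D(s,t)$ be the set of lattice points in $L\Omega$ with $\rho>s$ and $P>t$. These conditions define a convex set containing $L\Omega_{\eta/2}$.

Let $S$ be the maximum of $|u|$ on $D$, and $S^+$ its maximum on $D$ and the neighboring lattice points. Put

$$\Sigma=\sum_D|u|,\qquad q=LSS^+,\qquad\omega=I+q.$$

Since $a\cdot d_a\ge-|d_a|^2/2$, the function $u$ is $Cq$-monotone on $D$.

*Step b. The gain from moving toward the lattice.* We claim that

$$G:=-\sum_D\nabla P\cdot u\ge c\Sigma-CL^2q,\tag{20}$$

with constants independent of $H$ and $h$.

By Lemma 3, $|u|\le C\omega$ where $P>2t_0$. At the other points of $D$, monotonicity along rays gives

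$$a\cdot u\ge-C\omega\quad\text{if $a$ is within $80^\circ$ of }\nu.\tag{21}$$

On each side of $\nu$ there is a vector $a$ at an angle between $20^\circ$ and $80^\circ$. The vector $\nu$ is a combination of these two with coefficients bounded away from zero. Therefore $-\nabla P\cdot u\ge c|u|-C\omega$ throughout $D$, and

$$G\ge c\Sigma-CL^2(I+q).\tag{22}$$

Next take a smooth function $\theta$ which vanishes below $\eta$, with $0\le\theta'\le1$ and $\theta'=1$ above $2\eta$. The sum of the six matrices $aa^T$ is three times the identity. Summation by parts therefore gives

$$-\sum_D\theta'(P)\nabla P\cdot u=\frac L3\sum_{z,a}\theta(P)\,a\cdot d_a+O_\eta(\Sigma/L).$$

Use $a\cdot d_a\ge|a\cdot d_a|-4S^2$ and (19). The remaining part of $G$ involves only $C\eta L^2$ points, each contributing at least $-C\omega$. Thus

$$G\ge(c-C\eta)L^2I-CL^2q-o(1)\Sigma.$$

For small $\eta$, a suitable convex combination of this inequality and (22) proves (20).

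*Step c. Edges leaving $D$.* Put

$$U=L^{-2}\Sigma+L^{-1}\sum_{z\in D,\ \rho\le s+1/L}|u(z)|.$$

We claim that

$$a\cdot u(z)\ge-C_H(U+q)\quad\text{if }z\in D,\ z+a\notin D.\tag{23}$$

The point $z$ is the last point of $D$ on its line in direction $a$. By monotonicity, it suffices to find one point $z'\in D$ on that line with $|u(z')|\le C_H(U+q)$.

Suppose first that the line is at distance at least $3HL$ from both parallel tangents. Consider its intersection with the chord joining the two points of tangency. For small $H$ and $h$, all lattice points within $c_HL$ of this intersection belong to $D$. Lemma 3 provides $z'$.

Otherwise the line is within $3HL$ of the $k$-th tangent. It contains at least $HL$ lattice points $z'$ within $HL$ of the normal at the point of tangency. Let $a',a''$ be the two unit lattice vectors with positive component along $n_k$. Follow them from $z'$ to the last points $z_1,z_2$ of $D$.

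These paths stay within $CHL$ of the point of tangency and have $\ell_k\ge H$. Along them $P\ge cH>3h$, so they end in the layer $\rho\le s+1/L$. By (21) and monotonicity,

$$|u(z')|\le C\big(|u(z_1)|+|u(z_2)|+\omega\big).$$

The maps $z'\mapsto z_1$ and $z'\mapsto z_2$ are injective, and $I\le U$. Averaging over $z'$ proves (23).

*Step d. An inequality for most sets $D$.* Call $(s,t)$ *good* if

$$\Sigma\le\Gamma L^2q,\tag{24}$$

where $\Gamma\ge1$ is a large constant. Fix $t$, and let $\mathcal B$ be the set of $s$ for which $(s,t)$ is not good. On $\mathcal B$ we have $q<U$. We show that $|\mathcal B|\le C_Hh$.

Define

$$\chi(z)=\max\{1/U(s):\ s\in\mathcal B,\ z\in D(s,t)\},$$

with $\chi=0$ if there is no such $s$. Only finitely many values occur. The sets $D(s,t)$ are nested, so

$$\chi=\sum_i\lambda_i1_{D_i},\qquad\lambda_i>0,\quad D_i=D(s_i,t),\quad s_i\in\mathcal B.$$

A point lies in the layer $s<\rho\le s+1/L$ for a set of $s$ of length at most $1/L$. Therefore

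$$|\mathcal B|=\int_{\mathcal B}\frac{U(s)}{U(s)}\,ds\le2L^{-2}\sum\chi|u|=2L^{-2}\sum_i\lambda_i\Sigma_i.\tag{25}$$

We need two admissible pushes.

For the first, draw a line midway between the two lattice rows at which the condition $\ell_k>s_i$ changes. Let $T_i(y)$ be the sum of those $n_k$ for which $y$ lies beyond the $k$-th line. This is the gradient of a convex function, and $\sum_Y|T_i|\le CHL^2$.

For the second, let $\varrho$ be the signed distance to $L\partial\Omega_t$, positive outside. It is a convex function. Put

$$W=\min\{4,(\varrho+2)_+\}\nabla\varrho.$$

This is also the gradient of a convex function, and $\sum_Y|W|\le ChL^2$. On $\partial\Omega$, a product $a\cdot\nu$ vanishes only at the six points of tangency. Thus, for small $h$, we have $|a\cdot\nu|\ge c_H$ where $\rho>H/2$ and $0<P\le3h$. It follows that $W$ contributes at least some $c_H>0$ to (17) on every edge leaving a set $D_i$ through the curve $P=t$.

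Now consider

$$v=\sum_i\lambda_i\big[-u\,1_{D_i}+C_1\omega_iT_i+C_1q_i\,y/L\big]+C_H'W.$$

Here $u1_{D_i}$ is evaluated at the lattice label of the station and is zero at unlabelled stations. For suitable constants, $v$ is admissible. Only the terms $-u1_{D_i}$ need attention, and a touching pair affected by them has labels $z,z+a$. Its direction is the unit vector $a+d_a$. There are three cases.

- Both labels are in $D_i$. The contribution of $-u$ is $-|d_a|^2/2\ge-2S_i^2$. The term $C_1q_iy/L$ compensates for it.
- Only $z$ is in $D_i$, and $P(z+a)>t$. The edge crosses a line $\ell_k=s_i$, and $a$ makes an angle of $30^\circ$ with $n_k$. For small $H$, (21) applies. The contribution $(a+d_a)\cdot u(z)$ is at least $-C\omega_i$, and $C_1\omega_iT_i$ compensates for it.
- Only $z$ is in $D_i$, and $P(z+a)\le t$. The total contribution over all such $i$ is $\chi(z)(a+d_a)\cdot u(z)$. Apply (23) with the value of $s$ at which $\chi(z)$ is attained. The total is at least $-C_H$, and $C_H'W$ compensates for it.

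Substitute $v$ into (18). Using (20) and $L^2I\le\Sigma_i$, we obtain

$$\sum_i\lambda_i\big[(c-CH-o(1))\Sigma_i-CL^2q_i\big]\le C_HhL^2.$$

For small $H$ and large $\Gamma$, each bracket is at least $c\Sigma_i/2$. By (25), $|\mathcal B|\le C_Hh$. Choose $h$ so that this bound is at most $H/100$.

*Step e. Iteration.* By Fubini's theorem, there is $\tau_*\in[0,1/2]$ such that the pair

$$(s,t)=\big((1+\tau_*+\tau)H,\ (1+\tau)h\big)$$

is good for a set of $\tau\in[0,1/2]$ of measure at least $1/4$. In this set choose $\tau_0<\tau_1<\cdots$ with $\tau_{j+1}-\tau_j\ge2^{-j}/16$. From now on, the index $j$ refers to the corresponding decreasing sets $D_j$.

Suppose $2^j\le\sqrt L$. Around every point of $D_{j+1}$, and every neighbor of such a point, $D_j$ contains all lattice points within distance $c2^{-j}L$. Lemma 3 and (24) give

$$S_{j+1}^+\le C4^jL\,(S_j^+)^2.$$

The numbers $b_j=C4^{j+1}LS_j^+$ therefore satisfy $b_{j+1}\le b_j^2$. By Theorem 2, $b_0\le1/2$ for large $N$. Hence $b_j\le2^{-2^j}$.

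Take the largest $j$ with $2^j\le\sqrt L$. Then $\Gamma L^3S_j^+<1$ for large $N$. But (24) and $S_j\le\Sigma_j$ give

$$\Sigma_j\le\Gamma L^3S_j^+\,\Sigma_j.$$

So $\Sigma_j=0$, and $u$ vanishes on $L\Omega_{\eta/2}$. This proves the theorem. ∎

**Note 2.** Theorem 3 applies to the central component in Example 1, and Theorem 2 to the ring in Example 2. Under the hypotheses of Theorem 3, the region obtained from (2), one angle and one shift determine all but $o(N)$ of the stations in the island exactly.

**Note 3.** The choice of a cutting layer by averaging in Section 4, and the superlinear iteration in Step e above, are devices of the calculus of variations going back to De Giorgi.

**Note 4.** Convexity is needed in our proof to push the rim outward at small cost. We have not proved exact coincidence for nonconvex islands. For components touching $\partial X$, only the weak convergence in Theorem 1 is asserted.
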